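# A Short Proof of the NP-Completeness of Minimum Rule Sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The minimum rule set problem (MIN RS) asks whether at most $k$ rules, chosen from a given pool, can classify a training set without error. Andersen and Martinez proved it NP-complete. This paper gives a one-step reduction from satisfiability in which clauses are examples, literals are rules, and no two rules disagree. The proof compares no votes and assumes only Cook's theorem. The same construction also settles the variants which the original paper treats informally.

Key Words: Rule Selection, Satisfiability, NP-Completeness.

## 1 Introduction

Several problems of finding a small, accurate classifier have been shown hard by transformation from set cover. Among them are those for conjunctions (Haussler 1988), for decision committees (Nock 2002), and for subsets of a given pool of rules (Andersen and Martinez 1995). The last of these is MIN RS. The 1995 argument is the only earlier proof for MIN RS itself known to the present author.

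This paper proves the same theorem more simply. The idea is to give every rule and every example the same class, so that an example is classified correctly exactly when it is matched. Solutions then correspond one-to-one with satisfying assignments, and the hardness of set cover need not be assumed.

The ingredients are old. The encoding by incidence vectors and single-test rules is that of Andersen and Martinez, and Haussler's is similar. Andersen and Martinez also remark, without giving the modified proof, that merely matching all examples is a hard subproblem of MIN RS. Kolaitis, Popa and Qian (2019) use rules with a common conclusion for a related error minimization problem, where they need an extra element per rule and an exchange argument. Forcing an assignment by $n$ complementary pairs and a budget of $n$ is a textbook device, found for instance in the vertex cover proof of (Garey and Johnson 1979). The contribution here is a complete proof from these ingredients alone, with none of the auxiliary constructions.

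Section 2 fixes the terminology. Section 3 gives the proof, compares it with the earlier one, and derives the extensions. Section 4 concludes.

## 2 Terms and Definitions

The model is that of Andersen and Martinez. Examples and rules are defined first, and then the relation between them.

**Definition 2.1** A *problem domain* has $m$ attributes, each with a finite set of states that includes the "don't care" state $*$. It also has a finite set $O$ of classes, one of which we name 1. Our construction uses only the states $0$, $1$ and $*$.

**Definition 2.2** An *example* $e$ has a vector $e.\boldsymbol{a}$ of $m$ states, a class $e.o \in O$, and a label that distinguishes it from other examples.

**Definition 2.3** A *rule* $f$ has a vector $f.\boldsymbol{a}$ of $m$ states, a class $f.o \in O$, and a rational strength $f.p$.

**Definition 2.4** A rule *matches* an example if, at every attribute, their two states are equal or one of them is $*$.

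## 3 On the Complexity of Selecting Rules

### 3.1 The Hypothesis Space

A pool $F$ of rules offers $2^{|F|}$ subsets as hypotheses. A subset can fail on an example in two ways: none of its rules matches, or the matching rules lead to the wrong class. Both failures must be analyzed in the 1995 construction, where a catch-all rule of class 0 opposes every other rule. In the construction below only the first can occur.

### 3.2 Minimum Rule Set

As in the original paper, the pool is part of the input and a subset is measured by its number of rules. It remains to say how a subset classifies examples.

#### 3.2.1 Generalization Algorithm

A *generalization algorithm* is a polynomial-time procedure $gen(e,F')$ which returns a class in $O$ if some rule of $F'$ matches $e$, and is undefined otherwise. Call $F'$ *correct* on a set $T$ of examples if $gen(e,F') = e.o$ for every $e \in T$. We use one property of $gen$.

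> **(U)** If every rule in $F'$ has class 1 and strength 1, then $gen(e,F') = 1$ whenever it is defined.

This property is available in both settings of the original paper.

a) Its formal proof uses *voting*, which returns the class whose matching rules have the greatest total strength. Voting satisfies (U) for every $O$, since only class 1 receives votes.

b) Its discussion allows an arbitrary $gen$. Every $gen$ satisfies (U) on domains with $O = \{1\}$, which the model permits and the reduction may choose.

#### 3.2.2 Proof of NP-Completeness

A *literal* is one of $x_1, \bar x_1, \ldots, x_n, \bar x_n$, where $n \ge 1$. A *clause* is a set of literals. An *assignment* is a set containing exactly one literal from each pair $\{x_i, \bar x_i\}$.

SATISFIABILITY (SAT)
INSTANCE: a set $\Phi$ of clauses.
THE PROBLEM: decide whether some assignment meets every clause of $\Phi$.

SAT is NP-complete (Cook 1971). No other result is assumed in this section.

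MINIMUM RULE SET (MIN RS)
INSTANCE: examples $T$ and rules $F$ over a problem domain, and an integer $k \ge 1$.
THE PROBLEM: decide whether some $F' \subseteq F$ with $|F'| \le k$ is correct on $T$.

**Lemma 1** *MIN RS belongs to NP.*

*Proof.* The set $F'$ is a certificate. It is checked by counting its rules and calling $gen$ once per example. ∎

**Lemma 2** *SAT reduces to MIN RS in polynomial time.*

*Proof.* We may assume that $\Phi$ contains the $n$ clauses $\{x_i, \bar x_i\}$, since every assignment meets them. Take one attribute per literal, set $k = n$, and construct in polynomial time:

- for each clause $C$, an example $e_C$ of class 1, with state 1 on $C$ and 0 elsewhere;
- for each literal $u$, a rule $f_u$ of class 1 and strength 1, with state 1 at $u$ and $*$ elsewhere.

Rule $f_u$ matches $e_C$ exactly when $u \in C$. By (U), an example is classified correctly exactly when a chosen rule matches it. Hence, for every set $L$ of literals,

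$$\{f_u : u \in L\} \text{ is correct on } T \iff L \text{ meets every clause.} \tag{1}$$

A set of at most $n$ literals that meets the $n$ disjoint pairs $\{x_i, \bar x_i\}$ is an assignment, and every assignment has $n$ literals. So the correct sets of at most $n$ rules correspond exactly to the satisfying assignments. ∎

**Theorem 1** *MIN RS is NP-complete. This holds for voting with any fixed set of classes, and for every generalization algorithm when the classes are specified by the instance. It holds even for binary examples and rules which test a single attribute.*

*Proof.* Apply Lemmas 1 and 2, with (U) supplied by (a) and (b) respectively. ∎

#### 3.2.3 Discussion of the Proof and Its Extensions

Nothing in this section is needed for Theorem 1.

**Comparison.** The 1995 proof adds a negative example and a catch-all rule, assigns two different strengths, and raises the budget to $k+1$. In one direction it evaluates four sums of votes. In the other it shows that the catch-all rule is forced and must be outvoted on every positive example. Here all of these steps are replaced by the single equivalence (1). The earlier proof also rests on the hardness of set cover, which Karp (1972) obtains from SAT by three reductions, through clique and node cover. That chain is replaced by the first sentence and the last paragraph of the proof of Lemma 2.

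**Set cover and approximation.** Equivalence (1) uses only the fact that clauses are subsets of the attributes. Given a collection $\mathcal{C}$ of subsets of a set $X$, take the members of $\mathcal{C}$ as attributes, and use the set $\{S \in \mathcal{C} : x \in S\}$ in place of a clause for each $x \in X$. Then (1) reads

$$\{f_S : S \in L\} \text{ is correct on } T \iff L \text{ covers } X.$$

For a reader who grants the hardness of set cover, as the original paper does, this is already a complete reduction, with $k$ unchanged.

It also preserves the size of every solution, so any approximation ratio for MIN RS is achieved for set cover, with $|T| = |X|$. For each fixed $0 < \varepsilon < 1$, approximating set cover within $(1-\varepsilon)\ln|X|$ is NP-hard (Dinur and Steurer 2014). The same therefore holds for MIN RS with the factor $(1-\varepsilon)\ln|T|$.

**The two weaker questions.** One may ask only that each example be matched by a chosen rule of its own class, or only that it be matched by some chosen rule. Both conditions can be checked in polynomial time, and on the instances of Lemma 2 both coincide with correctness. Both questions are thus NP-complete by the same reduction.

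**Complexity of individual rules.** Suppose a rule set is measured by the sum of polynomial-time computable rule costs, and that the single-test rules $f_u$ all have the same cost $c > 0$. Then Lemma 2 holds with the budget $cn$.

**Training sets in which every class occurs.** Under voting, the problem stays hard if every class of $O$ is required to appear in $T$. For each class $o \ne 1$, append an attribute that is 0 in all existing examples and $*$ in all existing rules. Add an example of class $o$ which is 1 there and 0 elsewhere, and a rule of class $o$ and strength 1 which is 1 there and $*$ elsewhere. These two match each other and nothing else. The new rule is therefore necessary and sufficient for the new example and affects no other, so increasing $k$ by one gives an equivalent instance.

**Other rule formats.** The vectors serve only to make $f_u$ match $e_C$ exactly when $u \in C$. The proof applies to any format in which rules and examples with this matching relation can be constructed in polynomial time.

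## 4 Conclusion

MIN RS is NP-complete even when its rules never conflict, because choosing $n$ rules that match every example already expresses choosing $n$ literals that satisfy every clause. The method of resolving conflicts plays no part in the argument. For this reason one construction serves for the main theorem, its weaker variants, and the hardness of approximation.
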